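# The Limits of Identification in Games under No Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a sequence of no-regret play can reveal, in the best case, about the distribution of unobserved states in a finite game with known rational payoffs. Lomys, Magnolfi, and Roncoroni (2021) bound the best case for estimators based on time averages by an inner recoverable set, which here is a computable polytope. We characterize the best case over all valid estimators. Let the parameter space be a rational polytope of full-support distributions, let the true distribution be rational, and let regret vanish. The sets of parameters that no data can refute are then exactly the computably enumerable intersections of rational half-spaces that contain the truth. Each arises in a three-player private-values game in which time averages reveal nothing. Each also arises in a four-player game when states are known to be i.i.d., under internal or external regret. Consequently, even with two types and a fixed number of actions, no algorithm can tell whether the best case is point identification or no identification.

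**Keywords:** Empirical Games; Regret Minimization; Bayes Correlated Equilibrium; Partial Identification; Undecidability.

**JEL Classification:** C1; C5; C7; D8.

## 1 Introduction

Empirical work on games usually relies on a static solution concept. The researcher computes the distributions of actions that each parameter value allows, and keeps the values that fit the data. Lomys, Magnolfi, and Roncoroni (2021, hereafter LMR) show that this practice remains valid when equilibrium is replaced by no regret, because the time average of play approaches the set of Bayes correlated equilibrium (BCE) predictions.

LMR also observe that the time average need not converge to a point, and that its movement is informative. They intersect set estimators computed at different dates. At best, the time average visits every BCE prediction of the true game. The parameters that survive form their *inner recoverable set*.

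This set bounds one estimation strategy. It need not bound the information in the data. Intersecting estimators allows a different explanation of the unobserved states at each date, whereas a single sequence of states must explain all dates. How much is gained by imposing this requirement? Could a better solution concept capture the gain?

In this paper, we answer both questions for finite games with known rational payoffs, vanishing regret, and an unknown state distribution in a rational polytope. Call a parameter *irrefutable* if it explains every action sequence that the true parameter can generate. We obtain three results.

First, we determine which sets of irrefutable parameters can occur. For a rational true parameter, they are exactly the convex sets that contain it and are defined by a list of rational linear inequalities that some program can print. Each occurs in a three-player game with one privately informed player and private values. In that game, all parameters have the same BCE predictions, so LMR's estimators eventually return the whole parameter space. The best case is attained with i.i.d. types.

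Second, the construction does not depend on the wide class of state processes that LMR allow. With four players and interdependent values, the same sets occur when states are known to be i.i.d. and observational equivalence means equality of the laws of the action process. This holds for internal and for external regret.

Third, we derive lower bounds for games with two types. It is undecidable whether the irrefutable set is a point or the whole parameter space. In one fixed game it is an interval with an uncomputable endpoint, so no solution concept defined by polynomial inequalities yields it. In that game, the precision lost by tolerating a small regret obeys no computable rate of convergence to zero.

The idea is that no regret can serve as an accounting rule. One player's actions are instructions to create tokens, transform them, and retire them. Each token carries a vector, hidden in the correlation between actions and states. When instructions come in long batches, the accounts balance only if a given product of matrices has been applied to each vector. Retiring the tokens then tests one linear inequality on the parameter. A time average cannot show which instructions were applied to the retired tokens. The main work is to prove that no other no-regret sequence, however it interleaves the instructions, reveals anything more.

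### 1.1 Related Literature

Our starting point is Theorem 3 of LMR, which builds on the BCE of Bergemann and Morris (2016). Lomys and Magnolfi (2024) develop the method further, using coarse BCE and the convergence rates of learning algorithms. Our second construction covers their solution concept too. Nekipelov, Syrgkanis, and Tardos (2015) and Hartline, Long, and Zhang (2024) infer a fixed value or cost from regret. There, the regret at each candidate parameter is determined by observed play, and the question of a common sequence of hidden states does not arise.

Hartline, Syrgkanis, and Tardos (2015) and Fujii (2023) show that no-regret learning with i.i.d. types leads to static concepts finer than BCE. Our results imply that no such refinement describes the best case in every game. To our knowledge, neither a characterization of that best case nor its undecidability was known.

Our characterization is in the spirit of universality theorems for equilibria (Datta, 2003; Lehrer, Solan, and Viossat, 2011; Vigeral and Viossat, 2016). Like that literature, we enforce inequalities through auxiliary players and actions. The sets obtained there are semialgebraic.

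Several tools come from computer science. Hack (1976) uses Hilbert's tenth problem to prove undecidability of comparisons between Petri nets, and our tokens move in a small net. Fijalkow, Kiefer, and Shirmohammadi (2016) prove that it is undecidable whether one Markov decision process can reproduce the observable behavior of another. Their reduction from probabilistic automata is the closest antecedent of our lower bound; Rote (2024) gives recent results on such automata. Encoding polynomials by matrix products is standard (e.g., Bell et al., 2008), and we also use a device of Putnam (1960) and the one-time pad (Shannon, 1949). Nets and decision processes have a state that actions control. In our model states are exogenous, and the only memory is accumulated regret.

### 1.2 Road Map

Section 2 sets out the model. Section 3 describes the irrefutable set by a hierarchy of linear programs. Section 4 states the main results, Section 5 discusses their scope, and Section 6 concludes. The Appendices contain the proofs.

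## 2 Model

### 2.1 Basic Setup

A *game* has finitely many players, finite action sets $A_i$ with product $A$, a finite state set $\Theta$, signal maps $\tau_i:\Theta\to T_i$, and payoffs $u_i:A\times\Theta\to\mathbb Q$. Signals are functions of the state, as in LMR's pricing game.

An *array* is a vector $x\in\mathbb R_+^{A\times\Theta}$. Its *regrets* are the numbers

$$\sum_{a_{-i}}\ \sum_{\theta:\,\tau_i(\theta)=t_i}\big[u_i(a_i',a_{-i},\theta)-u_i(a_i,a_{-i},\theta)\big]\,x(a_i,a_{-i},\theta),\tag{1}$$

one for each $i,t_i,a_i,a_i'$. An array is *obedient* if no regret is positive. It is *consistent* with $\psi\in\Delta(\Theta)$ if its state marginal is a multiple of $\psi$. The obedient and consistent arrays form a convex cone $\Gamma(\psi)$. Its elements of mass one are the BCE, and $Q(\psi)$ is the set of their action marginals. We write $d$ for $\ell^1$ distance.

Given a path $((a^n,\theta^n))_{n\ge1}$, let the array $X^N$ count the action–state pairs in the first $N$ periods. Let $Y^N$ be its action marginal.

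**Definition 1 (No-Regret Path).** *A path has no regret under $\psi$ if the state marginal of $X^N$ is $N\psi+o(N)$ and every regret of $X^N$ is at most $o(N)$. We denote by $\mathcal A(\psi)$ the set of action sequences of such paths.*

This is LMR's condition with $\varepsilon=0$. By compactness, it is equivalent to $d(X^N,\Gamma(\psi))=o(N)$.

### 2.2 Econometric Problem

The researcher knows the game and observes the action sequence $\mathbf a$. The true state distribution $\psi_0$ lies in a known rational polytope $\Lambda$ of full-support distributions.

An estimator maps each finite action sequence to a subset of $\Lambda$. It is *valid* if, whenever $\mathbf a\in\mathcal A(\psi)$, it contains $\psi$ at all large dates along $\mathbf a$. This is the coverage property of LMR's Theorem 2, because their assumptions admit every no-regret path as a deterministic data-generating process.

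**Definition 2 (Irrefutable Set).** *The irrefutable set is*

$$\Lambda^*(\psi_0):=\{\psi\in\Lambda:\mathcal A(\psi_0)\subseteq\mathcal A(\psi)\}.$$

On any data generated under $\psi_0$, every valid estimator eventually retains each point of $\Lambda^*(\psi_0)$.

LMR's plug-in estimator with tolerance $\varepsilon'>0$ retains $\psi$ if $Y^N/N$ is the action marginal of an array that is consistent with $\psi$ and has regrets at most $\varepsilon'$. At zero tolerance, their inner recoverable set is

$$\Lambda^{IR}(\psi_0):=\{\psi\in\Lambda:Q(\psi_0)\subseteq Q(\psi)\}.$$

## 3 Restrictions from the Order of Play

We first extend BCE predictions to several consecutive blocks of periods.

**Definition 3 ($k$-Block Prediction).** *The set $Q_k(\psi)$ consists of the tuples $(y_1,\dots,y_k)$ of action marginals of arrays $x_1,\dots,x_k$ such that the total mass is one, each $x_j$ is consistent with $\psi$, and each partial sum $x_1+\dots+x_j$ is obedient.*

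Let $\Lambda_k(\psi_0):=\{\psi\in\Lambda:Q_k(\psi_0)\subseteq Q_k(\psi)\}$, so that $\Lambda_1=\Lambda^{IR}$. The sample counterpart of a $k$-block prediction is the tuple $y^{N,k}$ with components

$$y_j^{N,k}:=\big(Y^{\lfloor jN/k\rfloor}-Y^{\lfloor (j-1)N/k\rfloor}\big)/N.$$

**Definition 4 (Effective Convex Set).** *A set $K\subseteq\Lambda$ is an effective convex set if*

$$K=\{\psi\in\Lambda:z\cdot\psi\ge0\text{ for all }z\in Z\}$$

*for some computably enumerable $Z\subseteq\mathbb Z^\Theta$.*

**Proposition 1.** *In every game, the following hold for all $\psi_0,\psi\in\Lambda$.*

1. *$\mathbf a\in\mathcal A(\psi)$ if and only if $d(y^{N,k},Q_k(\psi))\to0$ for every $k$.*
2. *$\Lambda^*(\psi_0)=\bigcap_k\Lambda_k(\psi_0)$. Moreover, some $\mathbf a\in\mathcal A(\psi_0)$ satisfies $\{\psi'\in\Lambda:\mathbf a\in\mathcal A(\psi')\}=\Lambda^*(\psi_0)$.*
3. *If $\psi_0$ is rational, then $\Lambda_k(\psi_0)$ is a rational polytope computable from $k$, and $\Lambda^*(\psi_0)$ is an effective convex set.*

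For each $k$ and $\eta>0$, the estimator $\{\psi:d(y^{N,k},Q_k(\psi))\le\eta\}$ is therefore valid. On the sequence in part 2, each parameter outside $\Lambda^*(\psi_0)$ is excluded infinitely often by one of these estimators. In this sense the irrefutable set is the exact best case.

## 4 Identification in the Best Case

Throughout this section, $|\Theta|\ge2$ and $K\subseteq\Lambda$ is a nonempty effective convex set.

### 4.1 Private Values

**Theorem 1 (Every Effective Convex Set Occurs).** *From $\Lambda$ and a program that lists the inequalities of $K$, one can compute a three-player game with the following properties. Only player 2 observes the state, only her payoff depends on it, and the numbers of actions depend only on $|\Theta|$. Moreover:*

1. *$Q(\psi)$ is the same for all $\psi\in\Lambda$.*
2. *$\mathcal A(\psi')\subseteq\mathcal A(\psi)$ for all $\psi'\in\Lambda$ and $\psi\in K$.*
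3. *Let states be i.i.d. with law $\psi_0\in K$. There are mixed strategies, depending only on the date and the player's current signal, under which almost surely the path has no regret and $\mathbf a\notin\mathcal A(\psi)$ for all $\psi\in\Lambda\setminus K$.*

*Hence $\Lambda^{IR}(\psi_0)=\Lambda$ and $\Lambda^*(\psi_0)=K$ for every $\psi_0\in K$.*

In these games, the plug-in estimator with any $\varepsilon'>0$ equals $\Lambda$ from some date on, along every no-regret path. Indeed, $Y^N/N$ approaches the common set $Q(\psi)$. For each $\psi$, it is therefore the marginal of a BCE whose actions have been changed on a mass that vanishes uniformly in $\psi$.

Proposition 1 and Theorem 1 give the characterization.

**Corollary 1.** *Let $\psi_0\in\Lambda$ be rational. A set equals $\Lambda^*(\psi_0)$ in some game if and only if it is an effective convex set containing $\psi_0$.*

### 4.2 I.I.D. States and External Regret

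Part 2 of Theorem 1 explains the data with states that may depend on the date. A researcher who knows that states are i.i.d. would reject such explanations. We now show that this knowledge does not remove the phenomenon.

An *i.i.d. process* is a random sequence $(\varphi^1,\omega^1,\varphi^2,\omega^2,\dots)$. Here $\varphi^n$ is a profile of maps from signals to actions. The state $\omega^n$ has the specified law and is independent of all preceding terms, and $a_i^n=\varphi_i^n(\tau_i(\omega^n))$. Players may thus use past states, past actions, and private or shared randomization, but they have no foresight.

Let $\mathcal P(\psi)$ be the set of laws of $\mathbf a$ under i.i.d. processes that almost surely have no regret. The regrets in (1) are *internal*. Summing them over $a_i$ gives *external* regrets, for which $Q(\psi)$ becomes the set of coarse BCE predictions.

**Theorem 2 (I.I.D. States).** *One can likewise compute a four-player game whose state consists of $\theta\sim\psi$ and two independent uniform components, such that the following hold for both internal and external regret.*

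1. *$Q(\psi)$ is the same for all $\psi\in\Lambda$.*
2. *$\mathcal P(\psi')\subseteq\mathcal P(\psi)$ for all $\psi'\in\Lambda$ and $\psi\in K$.*
3. *For each $\psi_0\in K$, there is a law in $\mathcal P(\psi_0)$ under which almost surely $\mathbf a\notin\mathcal A(\psi)$ for all $\psi\in\Lambda\setminus K$.*

*Hence $\{\psi\in\Lambda:\mathcal P(\psi)=\mathcal P(\psi_0)\}=K$ for every $\psi_0\in K$.*

### 4.3 Lower Bounds

Suppose there are two types. Identify $\psi$ with the probability $\lambda$ of the second, and let $\Lambda=[1/4,3/4]$.

**Corollary 2.** *Among the two-type games of Theorem 1, which all have the same size, the following hold.*

1. *No algorithm distinguishes the games with $\Lambda^*(1/2)=\{1/2\}$ from those with $\Lambda^*(1/2)=\Lambda$.*
2. *In one game, $\Lambda^*(1/2)=[\alpha,3/4]$ for an uncomputable number $\alpha$.*
3. *In that game, let $(r_m)$ be any computable sequence of positive rationals tending to zero. For infinitely many $m$, some $\lambda\in\Lambda$ with $\lambda<\alpha-r_m$ explains every $\mathbf a\in\mathcal A(1/2)$ with asymptotic average regrets at most $2^{-m}$.*

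Part 2 rules out a repair by a better static concept. Consider any subset of $\Lambda$ defined by finitely many polynomial inequalities with rational coefficients and quantifiers over the reals. By the Tarski–Seidenberg theorem, its boundary points are algebraic, so it differs from $[\alpha,3/4]$. This covers inner recoverable sets based on Bayes Nash equilibrium, on the usual versions of correlated equilibrium, and on any finite number of blocks.

Part 3 concerns the tolerance that LMR treat as a tuning parameter. Any estimator that remains valid when regrets may reach $2^{-m}$ must eventually retain the stated $\lambda$.

### 4.4 Illustration: Three Cost Levels

Let player 2 have three possible costs, with probabilities $\psi_1,\psi_2,\psi_3$. Consider the inequalities

$$i^2\psi_1-ij\,\psi_2+j^2\psi_3\ge0\qquad(i,j=0,1,2,\dots).\tag{2}$$

Together they say that $\psi_2^2\le4\psi_1\psi_3$.

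In our construction, a token carries the six coefficients of a quadratic polynomial in two variables. It starts with the polynomial in (2). Two instructions add one to the first and to the second variable, respectively. Retirement tests whether the constant coefficient is nonnegative. A batch that receives the two instructions $i$ and $j$ times therefore tests inequality $(i,j)$. Time averages exclude no cost distribution, while the order of play can recover the curved boundary $\psi_2^2=4\psi_1\psi_3$.

## 5 Additional Results and Discussion

### 5.1 The Worst Case

LMR also give a worst-case bound, the outer recoverable set. At zero tolerance it is $\{\psi:Q(\psi)\cap Q(\psi_0)\neq\emptyset\}$, and it cannot be improved. If $q$ lies in both prediction sets, Lemma 1 below shows that every sequence with limiting frequencies $q$ lies in both $\mathcal A(\psi)$ and $\mathcal A(\psi_0)$. In the model of Section 2, all gains from the order of play thus come from time averages that do not converge.

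### 5.2 Scope

Our games are built for the purpose. They are large and have payoff ties. The identifying play uses batches of rapidly growing length, and we do not claim that standard learning algorithms produce it. The results limit what can be proved for general games from no regret alone, which is the level of generality at which LMR work. They leave room for exact and tractable answers in particular classes of games.

## 6 Conclusion

The inner recoverable set is the first of a sequence of polytopes whose intersection is the best case for identification under no regret. For a rational true parameter, that intersection can be any effective convex set containing it, even when the first polytope is the whole parameter space. Static restrictions can therefore lose all the information in the data, and no algorithm determines in general how much they lose. Whether the sequence stabilizes in two-price games such as LMR's application remains open.

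## A Proofs for Section 3

### A.1 A Rounding Lemma

**Lemma 1.** *Fix an action sequence. Let $0=x^0\le x^1\le\cdots$ be arrays whose action marginals are $Y^N+o(N)$. Then some state sequence gives $X^N=x^N+o(N)$.*

**Proof.** Fix $a\in A$. Join the points $x^N(a,\cdot)$ by segments and parametrize the resulting curve $\gamma_a$ by mass. If its mass is bounded, extend it monotonically from its limit. Then $\|\gamma_a(m)-\gamma_a(m')\|_1=|m-m'|$.

At the $m$th occurrence of $a$, draw the state independently from the distribution $\gamma_a(m)-\gamma_a(m-1)$. Then

$$\mathbb E X^N(a,\cdot)=\gamma_a(Y^N(a))=x^N(a,\cdot)+o(N).$$

By the strong law of large numbers, almost every realization works. ∎

### A.2 Proof of Proposition 1

**Proof of part 1.** Suppose $\mathbf a\in\mathcal A(\psi)$. Divide the increments of $X$ over the $k$ blocks by $N$. Every limit point of these tuples satisfies Definition 3, which proves necessity.

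For sufficiency, fix $k$ and $N$. Take a point $(y_j)$ of $Q_k(\psi)$ nearest to $y^{N,k}$, with arrays $(x_j)$. To period $n$ in block $j$, assign the unit array on $a^n$ with state distribution $x_j(a^n,\cdot)/y_j(a^n)$. Use any distribution if the denominator is zero. The sum over block $j$ is within $N\|y_j^{N,k}-y_j\|_1$ of $Nx_j$. Every partial sum up to date $N$ is thus within

$$N\big[d(y^{N,k},Q_k(\psi))+1/k\big]+1$$

of $\Gamma(\psi)$.

Take $N=2^j$ and let $k$ grow slowly with $j$. We obtain numbers $\eta_j\downarrow0$ and unit arrays $(p_j^n)_{n\le2^j}$, with $p_j^n$ supported on action $a^n$, whose partial sums are within $\eta_j2^j$ of $\Gamma(\psi)$.

It remains to join these finite explanations. Choose positive integers $L_i\to\infty$ with $L_{i+1}-L_i\in\{0,1\}$ and $2^{L_i}\eta_i\to0$. Let $w^i$ be uniform on $\{i,\dots,i+L_i-1\}$, so that $\|w^{i+1}-w^i\|_1\to0$. For $2^{i-1}<n\le2^i$, put $p^n:=\sum_jw^i_jp_j^n$. Let $x^N:=\sum_{n\le N}p^n$.

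Suppose $2^{i-1}<N\le2^i$. By convexity, the array $\sum_jw_j^i\sum_{n\le N}p_j^n$ is within $2^{i+L_i}\eta_i=o(N)$ of $\Gamma(\psi)$. Its distance from $x^N$ is at most

$$2^i\sum_{r=0}^i2^{-r}\|w^{i-r}-w^i\|_1,$$

which is $o(N)$ by dominated convergence. Lemma 1 now gives $\mathbf a\in\mathcal A(\psi)$. ∎

**Proof of part 2.** Part 1 gives $\bigcap_k\Lambda_k(\psi_0)\subseteq\Lambda^*(\psi_0)$.

List all vertices of all the polytopes $Q_k(\psi_0)$, each infinitely often. We build a monotone curve of arrays in rounds, starting at zero. In round $j$, take arrays $x_1,\dots,x_k$ for the $j$th vertex. Append segments with increments $B_jx_1,\dots,B_jx_k$, where $B_j\ge j(1+\text{mass accumulated so far})$. The curve stays in the convex cone $\Gamma(\psi_0)$.

Parametrize it by mass as $x(\cdot)$, and draw $(a^n,\theta^n)$ independently from $x(n)-x(n-1)$. Fix a realization with $X^N=x(N)+o(N)$. Its action sequence $\mathbf a$ lies in $\mathcal A(\psi_0)$.

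Suppose also that $\mathbf a\in\mathcal A(\psi)$, with counts $\tilde X^N$. Consider the rounds of a fixed vertex $y\in Q_k(\psi_0)$. Divide the increments of $\tilde X$ over the $k$ segments by $B_j$, rounding dates to integers. Earlier rounds have length $o(B_j)$, so any limit point satisfies Definition 3 for $\psi$ and has marginals $y$. By convexity, $Q_k(\psi_0)\subseteq Q_k(\psi)$. Hence

$$\Lambda^*(\psi_0)\subseteq\{\psi:\mathbf a\in\mathcal A(\psi)\}\subseteq\bigcap_k\Lambda_k(\psi_0).\qquad∎$$

**Proof of part 3.** The vertices of $Q_k(\psi_0)$ are rational and computable. For a fixed vertex $y$, the conditions in Definition 3 are linear in $(x_1,\dots,x_k,\psi)$ jointly. Eliminating the $x_j$ and intersecting over vertices gives rational inequalities for $\Lambda_k(\psi_0)$. On the simplex, each can be written as $z\cdot\psi\ge0$ with $z$ integral. Now apply part 2. ∎

## B Proofs for Section 4

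In this appendix, $\|\cdot\|$ is the supremum norm or its operator norm, and $\mathbb N$ contains zero.

### B.1 Encoding the Set

Given matrices $(M_\sigma)_{\sigma\in\Sigma}$ and a word $w=\sigma_1\cdots\sigma_k$, let $M_w:=M_{\sigma_k}\cdots M_{\sigma_1}$. The empty word gives the identity $I$.

**Lemma 2.** *There are a finite alphabet $\Sigma$ and a dimension $D$, depending only on $|\Theta|$, with the following property. From the program for $K$, one can compute rational $D\times D$ matrices $M_\sigma$ and rational vectors $\beta_\theta$ such that $\|M_\sigma\|\le1/2$, $\|\beta_\theta\|\le1$, $(\beta_\theta)_1=0$, and*

$$K=\{\psi\in\Lambda:(M_w\beta(\psi))_1\ge0\text{ for every word }w\},\qquad\beta(\psi):=\sum_\theta\psi(\theta)\beta_\theta.\tag{3}$$

**Proof.** We use the theorem of Davis, Putnam, and Robinson (1961) and Matiyasevich (1970): every computably enumerable subset of $\mathbb N^m$ is the projection of the set of zeros in some $\mathbb N^{m+r}$ of an integer polynomial.

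Apply it once, to the set of $(p,\xi,\xi')\in\mathbb N\times\mathbb N^\Theta\times\mathbb N^\Theta$ such that program $p$ lists $\xi-\xi'$. Substituting our program for $p$ gives a polynomial $P(\xi,\xi',\xi'')$. Let $\Sigma$ index its variables, and put

$$F_\theta:=\xi_\theta-\xi'_\theta+\xi'_\theta P^2.$$

At a zero of $P$ in $\mathbb N^\Sigma$, the vector $F$ belongs to $Z$, and every element of $Z$ arises in this way. At all other points of $\mathbb N^\Sigma$, we have $F\ge0$. Thus $\psi\in K$ if and only if $\sum_\theta\psi(\theta)F_\theta\ge0$ on $\mathbb N^\Sigma$. Also, $F_\theta(0)=0$.

The degrees of the $F_\theta$ have a bound independent of the program. Identify $\mathbb R^D$ with the polynomials obeying that bound, with the constant coefficient first. Let $\beta_\theta$ represent $F_\theta$, and let $M_\sigma$ add one to variable $\sigma$. Then $(M_w\beta_\theta)_1$ is the value of $F_\theta$ at the letter counts of $w$. Finally, scale all matrices by one positive rational and all vectors by another to meet the norm bounds. ∎

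Define

$$\delta(\psi):=\sup_w\big[-(M_w\beta(\psi))_1\big].$$

The empty word shows that $\delta(\psi)\ge0$. By (3), equality holds exactly on $K$.

### B.2 Ledgers

The *letters* are $L:=\Sigma\cup\{\mathsf s,\mathsf r,\mathsf f\}$, where the new letters stand for start, return, and finish. A *ledger* $(\nu,V)$ gives each letter $\ell$ a count $\nu_\ell\ge0$ and a vector $V_\ell\in\mathbb R^D$. With sums over $\sigma\in\Sigma$, put

$$\mu_0:=\nu_{\mathsf s}-\sum_\sigma\nu_\sigma+\nu_{\mathsf r}-\nu_{\mathsf f},\qquad h_0:=V_{\mathsf s}-\sum_\sigma V_\sigma+V_{\mathsf r}-V_{\mathsf f},$$

$$\mu_1:=\sum_\sigma\nu_\sigma-\nu_{\mathsf r},\qquad h_1:=\sum_\sigma M_\sigma V_\sigma-V_{\mathsf r}.$$

The ledger is *balanced* if $\|h_0\|\le\mu_0$ and $\|h_1\|\le\mu_1$. This is a finite system of homogeneous linear inequalities.

A *label* is a matrix $M_w$ or the zero matrix. A *flow* is a finitely supported measure $\pi$ on letter–label pairs in which $\mathsf s$ carries only the label $I$. For a vector $\beta$, its ledger is

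$$\nu_\ell=\sum_W\pi(\ell,W),\qquad V_\ell=\sum_W\pi(\ell,W)\,W\beta.$$

The *test schedule* proceeds in rounds. Round $j$ has a word $\sigma_1\cdots\sigma_k$ and an integer scale $B\ge j(1+\text{number of earlier periods})$. Every word is used infinitely often. The round begins with $B$ periods without letters. It then runs through

$$\mathsf s,\ \sigma_1,\ \mathsf r,\ \dots,\ \sigma_k,\ \mathsf r,\ \mathsf f,$$

repeating each entry $B$ times before moving on. One occurrence of $\ell$ may take a fixed number of periods, depending on $\ell$, and is counted in one of them. The counts always satisfy $\mu_0,\mu_1\ge0$.

**Lemma 3.**

1. *Every $\nu\ge0$ with $\mu_0,\mu_1\ge0$ is the count vector of a flow in which $\mathsf f$ carries only $I$ and whose ledger is balanced for all $\|\beta\|\le1$.*
2. *Suppose at most one letter occurs per period, and the counts through date $N$ satisfy $\mu_0,\mu_1\ge-o(N)$. Each occurrence can be given a label $W^n$, determined by the letters up to its date $n$, so that the first $N$ periods form a flow whose ledger is balanced up to $o(N)$ for all $\|\beta\|\le1$.*
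3. *Along the test schedule, suppose that each $V_\ell$ starts at zero, has bounded increments, and changes only during occurrences of $\ell$. Suppose the ledger is balanced up to $o(N)$. Then, along the rounds of a fixed word $w$, we have $V_{\mathsf f}=M_wV_{\mathsf s}+o(B)$ at the end of the round.*

**Proof of part 1.** Label $\mathsf s$ and $\mathsf f$ by $I$, and label $\mathsf r$ by $0$. Since $0\le\mu_1\le\sum_\sigma\nu_\sigma$, we can label a total mass $\mu_1$ of the letters in $\Sigma$ by $I$ and the rest by $0$. Then $h_0=(\nu_{\mathsf s}-\mu_1-\nu_{\mathsf f})\beta=\mu_0\beta$ and $\|h_1\|\le\mu_1$.

**Proof of part 2.** Keep labelled tokens in two bins, numbered 0 and 1. The letters act as follows.

- $\mathsf s$ puts a new token with label $I$ in bin 0.
- $\sigma$ moves a token from bin 0 to bin 1 and changes its label from $W$ to $M_\sigma W$.
- $\mathsf r$ moves a token from bin 1 to bin 0.
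- $\mathsf f$ removes a token from bin 0.

Always take the oldest token. If the required bin is empty, first add to it a spare token with label $0$. Let $W^n$ be the label of the token used at date $n$, before any change.

The number of spares added to bin $j$ through date $N$ is

$$E_j=\max_{n\le N}\max\{0,-\mu_j(n)\}=o(N).$$

That bin holds $\mu_j+E_j$ tokens, and $h_j$ is the sum of $W\beta$ over their labels. Hence $\|h_j\|\le\mu_j+E_j$.

**Proof of part 3.** The round starts at date $o(B)$ and lasts $O(B)$ periods. All equalities below hold up to $o(B)$. After the batch of $\mathsf s$, we have $h_0=V_{\mathsf s}$ and $h_1=0$.

Suppose $h_0=v$ and $h_1=0$ before a batch of $\sigma$. After it, $\mu_0=0$, so balance forces $h_0=0$. Thus $V_\sigma$ has increased by $v$, and $h_1=M_\sigma v$. After the next batch of $\mathsf r$, we have $\mu_1=0$, which forces $h_1=0$ and hence $h_0=M_\sigma v$.

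By induction, $h_0=M_wV_{\mathsf s}$ before the batch of $\mathsf f$. After that batch $\mu_0=0$, so $V_{\mathsf f}=M_wV_{\mathsf s}$. ∎

### B.3 Proof of Theorem 1

**Actions.** Let $\kappa:=\min\{\psi(\theta):\psi\in\Lambda,\theta\in\Theta\}>0$. For each letter, let

$$C_\ell:=\{(\ell,\theta,j):\theta\in\Theta,\ 0\le j\le D\}.$$

Add one element, $\mathrm{in}$, to $C_{\mathsf s}$, and one element, $\mathrm{out}$, to $C_{\mathsf f}$. Fix some $c_\ell\in C_\ell$. The set of *channels* is $C:=\{\mathrm{cen}\}\cup\bigcup_\ell C_\ell$, where $\mathrm{cen}$ will serve as a census of types. Let $J_\theta$ be the set of channels $(\ell,\theta',0)$ with $\theta'\ne\theta$.

Player 1 chooses a channel or an extra action $e$. Player 2 chooses $b\in\{0,1\}$ or an *objection*. Player 3 chooses $0$ or an objection. The objections are specified below. Profiles $(c,b,0)$ are *regular*. All other profiles with $a_1\ne e$ are *irregular*.

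**Constraints.** For an array $x$, define

$$Y(c,b):=\sum_\theta x((c,b,0),\theta),\qquad Y(c):=Y(c,0)+Y(c,1),\qquad\nu_\ell:=Y(c_\ell),$$

$$\hat x_\theta(c):=x((c,1,0),\theta)/\kappa,\qquad\nu^\theta_\ell:=\hat x_\theta(\ell,\theta,0),\qquad V^\theta_{\ell,j}:=2\hat x_\theta(\ell,\theta,j)-\nu^\theta_\ell\quad(1\le j\le D).$$

The *public constraints* involve only actions:

- **(P)** $Y(c)=\nu_\ell$ and $Y(c,1)=\kappa\nu_\ell$ for all $\ell$ and $c\in C_\ell$; $Y(\mathrm{cen},0)=0$; $Y(\mathrm{cen})\ge\nu_{\mathsf s}$; and $\mu_0(\nu),\mu_1(\nu)\ge0$.

The *hidden constraints* of type $\theta$ are:

- **(H0)** $\hat x_\theta(c)=0$ for $c\in J_\theta$.
- **(H1)** $\hat x_\theta(\mathrm{in})\le\kappa\hat x_\theta(\mathrm{cen})$ and $V^\theta_{\mathsf s}=\hat x_\theta(\mathrm{in})\beta_\theta$.
- **(H2)** The ledger $(\nu^\theta,V^\theta)$ is balanced.
- **(H3)** $|\Theta|\,\hat x_\theta(\mathrm{out})\le\nu^\theta_{\mathsf f}+V^\theta_{\mathsf f,1}$.

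Split each equality into two inequalities, and move all terms to one side without rescaling.

**Payoffs.** Player 1 receives 1 if she plays $e$ and someone objects, and 0 otherwise. If $a_1=e$, players 2 and 3 receive 0. Now let $a_1=c\in C$.

Player 3 receives 0 from action 0. She has one objection for each inequality $\sum_{c,b}g(c,b)Y(c,b)\le0$ in (P). It pays $g(c,b)$ if player 2 plays $b\in\{0,1\}$, and 0 if player 2 objects.

Each type has the same number of inequalities in (H1)–(H3). Write the $o$th as $\sum_cg_o(c,\theta)x((c,1,0),\theta)\le0$, and give player 2 one objection for each $o$. With $G:=\max|g_o(c,\theta)|$ and $R:=|C|G/\kappa$, her payoffs are

$$u_2(1)=0,\qquad u_2(0)=\mathbb 1\{c\in J_\theta\},\qquad u_2(o)=g_o(c,\theta)-R\,\mathbb 1\{c\in J_\theta\}.$$

**Low regret implies the constraints.** Suppose all regrets of $x$ are at most $\eta\ge0$. Player 1's regret from $c$ to $e$ is the irregular mass with $a_1=c$. So the total irregular mass is $O(\eta)$, and deleting it changes regrets by $O(\eta)$.

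After the deletion, player 3's regrets from 0 to her objections are the linear forms in (P). Type $\theta$'s regret from 1 to 0 is $\kappa\sum_{c\in J_\theta}\hat x_\theta(c)$. Her regret from 1 to $o$ is the $o$th form minus $R$ times this quantity. Thus (P) and (H0)–(H3) hold up to $O(\eta)$, with constants depending only on the game.

**Standard arrays.** Fix $\psi\in\Lambda$, a letter $\ell$, and a label $W$. Put $v^\theta:=\psi(\theta)W\beta_\theta$. For $c\in C_\ell$, define $p(c)\in\Delta(\Theta)$ as follows.

- $p(\ell,\theta,0)$ is the point mass on $\theta$.
- For $j\ge1$, $p(\ell,\theta,j)$ puts mass $(1+v^\theta_j)/2$ on $\theta$ and the rest on another type.
- $p(\mathrm{in})=\psi$.
- $p_\theta(\mathrm{out})$ is proportional to $1+v_1^\theta+\delta(\psi)$.

The last weights are nonnegative and sum to at least $|\Theta|$. Hence

$$|\Theta|\,p_\theta(\mathrm{out})\le1+v_1^\theta+\delta(\psi).\tag{4}$$

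The *bundle* for $(\ell,W)$ is the array that, for each $c\in C_\ell$ and $\theta$, puts mass $\kappa p_\theta(c)$ on $((c,1,0),\theta)$ and mass $\psi(\theta)-\kappa p_\theta(c)\ge0$ on $((c,0,0),\theta)$. Its action marginal depends on neither $\psi$ nor $W$.

A *standard array* is a sum of bundles weighted by a flow, plus nonnegative masses on $(\mathrm{cen},1,0)$ and on profiles with $a_1=e$. On these additional profiles, states are distributed as $\psi$. Every standard array is consistent with $\psi$ and has the following properties.

- It has no irregular mass and satisfies (H0).
- $(\nu^\theta,V^\theta)$ is the ledger of its flow for $\beta=\psi(\theta)\beta_\theta$.
- The equality in (H1) holds, and the inequality reduces to $\nu_{\mathsf s}\le Y(\mathrm{cen})$.
- By (4), (H3) fails by at most $\delta(\psi)\nu_{\mathsf f}$.

In a standard array, player 2 has no regret from action 0. Switching to 1 never gains. Each bundle gives type $\theta$ mass at least $\kappa$ at action 0 on channels in $J_\theta$, so it contributes at most $G|C|-R\kappa=0$ to her regret from 0 to any objection. Player 1 has no regret, and objections are played only against $e$. Therefore the only regrets that can be positive are the violations of (P) and (H1)–(H3).

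**Proof of part 1.** Let $q\in Q(\psi')$ and $\psi\in\Lambda$. Then $q$ has no irregular mass and satisfies (P). The flow from Lemma 3(1) gives a standard array for $\psi$ with action marginal $q$ that satisfies (H1) and (H2). In this flow, $\mathsf f$ carries only $I$. Since $(\beta_\theta)_1=0$, we have $V^\theta_{\mathsf f,1}=0$ and $p(\mathrm{out})$ is uniform. So (H3) holds too, and $q\in Q(\psi)$.

**Proof of part 2.** Let $\mathbf a\in\mathcal A(\psi')$ and $\psi\in\Lambda$. There are $o(N)$ irregular periods, and (P) holds up to $o(N)$. Say that $\ell$ occurs when a regular profile with channel $c_\ell$ is played. Label the occurrences by Lemma 3(2).

Build $x^N$ by adding the bundle for $(\ell,W^n)$ at each occurrence. In each period with profile $(\mathrm{cen},1,0)$ or with $a_1=e$, add a unit mass on that profile with state distribution $\psi$. These arrays are standard and nondecreasing. By (P), their action marginals are $Y^N+o(N)$. They satisfy (P), (H1), and (H2) up to $o(N)$.

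By Lemma 1, there is a state sequence with limiting frequencies $\psi$ for which

$$\text{every regret of }X^N\text{ is at most }\delta(\psi)N+o(N).\tag{5}$$

If $\psi\in K$, then $\delta(\psi)=0$ and $\mathbf a\in\mathcal A(\psi)$.

**Proof of part 3.** Player 1 follows the test schedule. She plays $\mathrm{cen}$ in the initial $B$ periods of a round, and executes an occurrence of $\ell$ by playing each channel of $C_\ell$ once. Player 3 always plays 0. Player 2 plays 1 in the $\mathrm{cen}$ periods. At other dates, type $\theta$ plays 1 with probability $\kappa p_\theta(c)/\psi_0(\theta)$. Here $c$ is the scheduled channel, and $p$ is computed from $\psi_0$ and the label given by Lemma 3(2).

The expected counts are within $O(1)$ of standard arrays that satisfy all constraints up to $o(N)$. By the strong law, the path almost surely has no regret.

Fix a realized action sequence, and suppose it lies in $\mathcal A(\psi)$. Under the corresponding states, all constraints hold up to $o(N)$. Consider the rounds of a fixed word $w$.

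Such a round starts at date $o(B)$, and its first $B$ periods all have profile $(\mathrm{cen},1,0)$. After them, $\kappa\hat x_\theta(\mathrm{cen})=B\psi(\theta)+o(B)$. After the batch of $\mathsf s$, (H1) and (P) give

$$\hat x_\theta(\mathrm{in})\le B\psi(\theta)+o(B),\qquad\sum_\theta\hat x_\theta(\mathrm{in})=B+o(B).$$

So each of these inequalities is an equality up to $o(B)$, and $V^\theta_{\mathsf s}=B\psi(\theta)\beta_\theta+o(B)$.

By (H0) and (P), $\nu^\theta_\ell=\nu_\ell+o(N)$. Lemma 3(3) therefore gives $V^\theta_{\mathsf f}=B\psi(\theta)M_w\beta_\theta+o(B)$ at the end of the round. Summing (H3) over types and using (P), we obtain

$$|\Theta|B\le|\Theta|B+B\,(M_w\beta(\psi))_1+o(B).$$

Thus $(M_w\beta(\psi))_1\ge0$. Since $w$ was arbitrary, $\psi\in K$. ∎

### B.4 Proof of Theorem 2

**The game.** Let $H:=\{-1,1\}^D$, with coordinatewise multiplication. The state is $(\theta,t_2,t_3)\in\Theta\times H\times H$, where $t_2$ and $t_3$ are uniform. Players $i=2,3$ observe $t_i$, choose $b_i\in H$, and have zero payoffs. Players 1 and 4 observe nothing. Player 1 chooses a letter or $e$. Player 4 chooses 0 or an objection. A profile with $a_1\ne e$ is regular if $a_4=0$ and irregular otherwise.

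For an array, let $\nu_\ell$ be the regular mass with letter $\ell$. Let $V_\ell$ be the sum over that mass of $\beta_\theta$ if $\ell=\mathsf s$, and of $b_2t_2$ if $\ell\ne\mathsf s$. The constraints are:

- **(C1)** For each letter, the regular mass is uniform over $(b_2,b_3)$.
- **(C2)** No regular mass has $b_2t_2\ne b_3t_3$.
- **(C3)** The ledger $(\nu,V)$ is balanced, and $V_{\mathsf f,1}\ge0$.

Write these as inequalities $\sum g(\ell,b_2,b_3,\omega)\,x((\ell,b_2,b_3,0),\omega)\le0$. Player 4 has one objection for each, which pays $g(\ell,b_2,b_3,\omega)$ when player 1 plays $\ell$. Her other payoffs are 0. Player 1 receives 1 if she plays $e$ and player 4 objects, and 0 otherwise.

Player 1's external regret for $e$ is the irregular mass, and it is the sum of her internal regrets toward $e$. Without irregular mass, player 4's external regret for an objection and her internal regret from 0 to it both equal the corresponding form. All other regrets are then nonpositive. So, for either notion, regrets are $O(\eta)$ if and only if the irregular mass and the violations of (C1)–(C3) are $O(\eta)$. This includes the case $\eta=0$.

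Say that players 2 and 3 *use the key* $\zeta\in H$ if $b_i=\zeta t_i$ for $i=2,3$ and all signals. Their actions are then independent and uniform, whatever the key. For every $v$ with $\|v\|\le1$, there is a random key with mean $v$.

**Proof of part 1.** Let $q\in Q(\psi')$ and $\psi\in\Lambda$. Apply Lemma 3(1) to the letter masses of $q$. On the mass labelled $(\ell,W)$, draw the state from its law under $\psi$, and use an independent key with mean $W\beta(\psi)$. On profiles with $a_1=e$, draw the state independently of the profile.

By (C1), the resulting array has marginal $q$. It is consistent, satisfies (C2), and has a balanced ledger with $V_{\mathsf f,1}=0$. Hence $q\in Q(\psi)$.

**Proof of part 2.** Take a no-regret i.i.d. process under $\psi'$, and let $\psi\in K$. The profile $\varphi^n$ determines whether period $n$ is regular and, if so, its letter. Call a regular period *keyed* if $\varphi^n$ uses a key.

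If $\varphi_2^n(t_2)t_2=\varphi_3^n(t_3)t_3$ for all signal pairs, both sides equal one constant, and $\varphi^n$ uses a key. In a regular period that is not keyed, (C2) therefore fails with conditional probability at least $4^{-D}$. There are only $o(N)$ failures. By the strong law for bounded martingale differences, such periods almost surely have density zero.

We construct a process under $\psi$ together with a simulation of the given one. At date $n$, proceed as follows.

1. Draw $\tilde\varphi^n$ from its conditional law in the given process, given the simulated past.
2. If the period is regular, compute $W^n$ by the procedure in Lemma 3(2).
3. If it is keyed with key $\tilde\zeta$, draw a fresh key $\zeta$ with mean $W^n\beta(\psi)$ and put $\chi:=\zeta\tilde\zeta$. Otherwise, let $\chi$ be the identity of $H$.
4. Players 1 and 4 follow $\tilde\varphi^n$. Players $i=2,3$ use the map $t_i\mapsto\tilde\varphi_i^n(\chi t_i)$.
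5. After the actual state $(\theta,t_2,t_3)$ is drawn, record the simulated state $(\tilde\theta,\chi t_2,\chi t_3)$, where $\tilde\theta$ is a fresh draw from $\psi'$.

Each simulated state has the law prescribed by $\psi'$ and is independent of everything drawn before the actual state. So the simulation has the law of the given process. Actual and simulated actions coincide, and the law of $\mathbf a$ is unchanged.

In particular, there are $o(N)$ irregular periods, and (C1) and $\mu_0,\mu_1\ge0$ hold up to $o(N)$. In keyed periods the actual players use the key $\zeta$, so (C2) holds up to $o(N)$. By the martingale strong law, the actual ledger is within $o(N)$ of the ledger of the labelled flow for $\beta(\psi)$. That ledger is balanced up to $o(N)$, and its $V_{\mathsf f,1}$ is nonnegative because $\psi\in K$. The actual process therefore almost surely has no regret.

**Proof of part 3.** Player 1 follows the test schedule, playing $e$ in periods without letters. Player 4 plays 0. Players 2 and 3 use a fresh key in each period, with mean $W^n\beta(\psi_0)$ when a letter occurs. By Lemma 3(2) and the strong law, the path almost surely has no regret under $\psi_0$.

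Suppose the action sequence lies in $\mathcal A(\psi)$, and consider the rounds of a fixed word $w$. The batch of $\mathsf s$ occupies $B$ consecutive periods ending at date $O(B)$, so $V_{\mathsf s}=B\beta(\psi)+o(B)$. Lemma 3(3) and (C3) give $(M_w\beta(\psi))_1\ge0$. Hence $\psi\in K$. ∎

### B.5 Proof of Corollary 2

**Proof of part 1.** Given a Turing machine, consider the program that prints $(1,-1)$ and $(-1,1)$ if the machine halts, and nothing otherwise. Then $K=\{1/2\}$ in the first case and $K=\Lambda$ in the second. Theorem 1 computes a game with $\Lambda^*(1/2)=K$. Distinguishing the two cases would solve the halting problem.

**Proof of part 2.** Let $S$ be a set of positive integers that is computably enumerable but not computable. Put

$$\alpha:=\tfrac14+\sum_{j\in S}4^{-j-1}\le\tfrac13.$$

The base-four digits of $\alpha$ are 0 or 1 and encode $S$, so $\alpha$ is uncomputable. Enumerating $S$ gives rationals that increase to $\alpha$. Thus $[\alpha,3/4]$ is an effective convex set, and Theorem 1 applies.

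**Proof of part 3.** Let $\alpha_m$ be the least $\lambda\in\Lambda$ that satisfies the inequalities in (3) for all words shorter than $m$. It is a rational computable from $m$, and $\alpha_m\le\alpha$. Every other word has $\|M_w\|\le2^{-m}$, so $\delta(\alpha_m)\le2^{-m}$. By (5), $\alpha_m$ explains every sequence in $\mathcal A(1/2)$ with asymptotic average regrets at most $2^{-m}$.

If $\alpha-\alpha_m\le r_m$ for all large $m$, then $\alpha$ would be computable. Hence $\alpha_m<\alpha-r_m$ for infinitely many $m$. ∎
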